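# The Smallest Copious Maximal Condorcet Domains Have Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Condorcet domain is copious if it ranks every triple of alternatives in four different ways, the largest number possible. Akello-Egwell, Leedham-Green, Litterick, Markström and Riis asked for the minimum size $\mu(n)$ of a copious maximal Condorcet domain on $n$ alternatives. In this paper we determine its order of magnitude by proving that
$$\left(\tfrac27-o(1)\right)n^2\le \mu(n)\le\left(\tfrac{13}{32}+o(1)\right)n^2 .$$
The upper bound improves by a constant factor on the size $\binom n2+1$ of the single-crossing examples. We also show that $\binom n2+1$ is the exact minimum if one particular domain on four alternatives is forbidden as a restriction, and that $\mu(8)=23$.

## 1 Introduction

Condorcet observed that pairwise majority voting can produce a cyclic collective preference. A *Condorcet domain* is a set of linear orders on which this never happens for an odd number of voters. By the work of Ward [16] and Sen [13] this is a condition on triples of alternatives, and it leaves room for at most four of the six orders of each triple. Slinko [14] called a domain *copious* if four orders appear on every triple.

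Most work on the size of Condorcet domains concerns large domains, but a domain which is maximal under inclusion can be very small. Raynaud [12] found maximal domains with only four orders, and Danilov and Koshevoy [3] showed that these exist for arbitrarily many alternatives. With many alternatives such domains are not copious. Conversely, Karpov, Markström, Riis and Zhou [7] gave a copious domain with four orders on eight alternatives, and that domain is not maximal.

Akello-Egwell, Leedham-Green, Litterick, Markström and Riis [1, Question 4.7] asked for the minimum size $\mu(n)$ of a domain on $n$ alternatives which is both copious and maximal. Their enumeration gives $\mu(n)=4,8,13,16$ for $n=4,5,6,7$. For general $n$, the smallest earlier examples known to us are the single-crossing maximal domains of Slinko, Wu and Wu [15], which have size $\binom n2+1$; see [7, Theorem 3]. We know of no earlier general lower bound.

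In this paper we prove that
$$\frac27n^2-O(n^{7/4})\ \le\ \mu(n)\ \le\ \binom n2+1-6\left\lfloor\frac{n-3}8\right\rfloor^2=\frac{13}{32}n^2+O(n).$$
We show that a copious maximal domain can have fewer than $\binom n2+1$ orders only if it restricts to Raynaud's domain on some quadruples. These quadruples behave much like the fourfold points of a line arrangement. We limit their number by an analogue of Melchior's inequality [10], and we produce quadratically many of them from a classical configuration in the orchard problem [2]. The two constants differ by a factor less than $1.43$, and we leave this gap open.

### 1.1 Outline of the paper

Section 2 fixes terminology and collects background material. In Section 3 we describe the structure of copious maximal domains and deduce a quadratic lower bound valid for every $n$. Section 4 raises its constant to $2/7$. Section 5 contains the constructions. In Section 6 we compare with majority-closed domains and pose a question.

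## 2 Background material and Definitions

Let $X$ be a set of $n\ge3$ alternatives. We call $n$ the *degree*, and we write linear orders on $X$ as words. On a triple containing $x$, the *law* $x\mathrm Ni$ says that $x$ is never in position $i$. A set of orders is a Condorcet domain (CD) if it obeys some law on every triple. A CD which is maximal under inclusion is an MCD.

Each law allows exactly four orders. So if $D$ is copious and $D\cup\{\tau\}$ is a CD, then on each triple $\tau$ agrees with some member of $D$.

*Raynaud's domain* is
$$R=\{1234,\ 2413,\ 3142,\ 4321\}.$$
It has four orders on each of the triples $123,124,134,234$, where it obeys $3\mathrm N2$, $1\mathrm N2$, $4\mathrm N2$, $2\mathrm N2$ respectively. These laws force the pairs $13,23,24$ to be reversed together, and likewise $12,14,34$. Hence $R$ is a copious MCD.

### 2.1 The colours of a copious MCD

Until the end of Section 4, $D$ is a copious MCD and $\alpha$ is a fixed member of $D$. An order *inverts* a pair if it disagrees with $\alpha$ on that pair. Every pair is inverted by some member of $D$.

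**Definition 2.1.** Two pairs have the same *colour*, written $ab\sim cd$, if they are inverted by the same members of $D$. Two colours are *independent* if all four ways of inverting or not inverting them occur in $D$. A *clique* is a set, possibly empty, of pairwise independent colours.

We regard a colour $g$ as a graph. It has $|g|$ edges, and $V(g)$ denotes the set of their ends. We say that $g$ is *free* in $\sigma\in D$ if reversing the pairs of $g$ in $\sigma$ gives a member of $D$, which we then denote by $\sigma^g$.

Consider a triple $\{x,y,z\}$. Under $x\mathrm N1$ or $x\mathrm N3$ its four orders form a path along which the three pairs are reversed one at a time. The three colours are then different, and no two are independent. Under $x\mathrm N2$ we have $xy\sim xz$, and the colour of $yz$ is independent of this colour. We obtain two rules.

- **(T1)** If $ab\sim ac$, then the law on $\{a,b,c\}$ is $a\mathrm N2$ and the colours of $ab$ and $bc$ are independent. In particular no triangle is monochromatic.
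- **(T2)** If the colours of $ab$ and $ac$ are independent, then $bc$ has one of these two colours.

**Lemma 2.2.** *A tournament on $X$ which agrees on each triple with some member of $D$ belongs to $D$. In particular, $D$ contains the majority relation of any three of its members.*

*Proof.* The tournament is transitive, and adding it to $D$ changes no restriction to a triple. So it belongs to $D$ by maximality. The second statement follows because the four orders allowed by a law are closed under majority. ∎

### 2.2 Orders as sets of colours

Write $f\le g$ if every member of $D$ which inverts $g$ also inverts $f$. This is a partial order on the colours, and the colours inverted by $\sigma\in D$ form a down-set. Let $K(\sigma)$ be the set of maximal elements of that down-set. Independent colours are incomparable. Conversely, two incomparable colours which are inverted by a common order are independent, since $\alpha$ inverts neither.

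The next lemma is standard median graph theory. Puppe and Slinko [11] developed the connection with CDs, and Gao and Peng [6] give a description by posets. For the count in part (d) see [4]. We include the short proofs.

**Lemma 2.3.**

(a) *Consider requirements of the forms "$g$ is inverted" and "$g$ is not inverted". If any one or two of them can be met by a member of $D$, then some member of $D$ meets them all.*

(b) *Let $\sigma\in D$, and let $G$ be a set of colours, each independent of $g$. Then $g$ is free in some member of $D$ which agrees with $\sigma$ on $G\cup\{g\}$.*

(c) *Let $J$ be a down-set of colours, any two of which are inverted by a common order. Then some member of $D$ inverts exactly $J$. In particular, every colour in $K(\sigma)$ is free in $\sigma$.*

(d) *The map $\sigma\mapsto K(\sigma)$ is a bijection from $D$ to the set of cliques.*

*Proof.* (a) Use induction. Given at least three requirements, select three of them, and for each take an order meeting all the other requirements. The majority of these three orders meets every requirement.

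(b) By (a) there are orders $\tau_1,\tau_2$ which agree with $\sigma$ on $G$ and differ on $g$. Choose them to differ on as few colours as possible, and suppose that they also differ on $f\ne g$. The sets of orders inverting $f$ and $g$ are neither equal nor complementary, so some $\omega\in D$ agrees with $\tau_1$ on exactly one of $f,g$. The majority of $\tau_1,\tau_2,\omega$ can then replace one of $\tau_1,\tau_2$ to give a closer pair. Hence $\tau_2=\tau_1^g$, and one of the two agrees with $\sigma$ on $g$.

(c) If $g\in J$ and $f\notin J$ then $f\not\le g$, so some order inverts $g$ but not $f$. The order $\alpha$ inverts no colour. Now apply (a).

(d) The set $K(\sigma)$ is a clique and determines $\sigma$. Conversely, a clique is an antichain, and (c) applies to the down-set it generates. ∎

We write $\sigma_K$ for the order corresponding to the clique $K$, and $\sigma_g$ for $\sigma_{\{g\}}$.

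## 3 The structure of copious MCDs

### 3.1 Moves

We first show that maximality leaves only two possible shapes for a colour.

**Lemma 3.1.** *Every colour $g$ is a connected graph. If $g$ is free in $\sigma$, then $V(g)$ is an interval of $\sigma$.*

*Proof.* By Lemma 2.3(b), $g$ is free in some order. Let $\sigma$ be any such order, and reverse just one component of $g$ in it. On each triple the result agrees with $\sigma$ or with $\sigma^g$, so it belongs to $D$. Members of $D$ invert all of $g$ or none of it, so the component is all of $g$.

An alternative outside $V(g)$ cannot lie between the ends of an edge of $g$ in $\sigma$, since $\sigma^g$ would then contain a cycle. By connectivity $V(g)$ is an interval. ∎

**Definition 3.2.** A *move* is one of the following, where the *blocks* $P_i$ are disjoint non-empty sets.

- A *swap* is a single colour which consists of all pairs between two blocks $P_1,P_2$.
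- A *Raynaud move* is a set of two independent colours with four blocks $P_1,\dots,P_4$. One colour consists of all pairs between $P_i$ and $P_{i+1}$, for $i=1,2,3$. The other consists of all remaining pairs between different blocks.

For a move $E$, let $V(E)$ be the union of its blocks and $|E|$ the total number of pairs in its colours. Every colour $g$ of $E$ has $V(g)=V(E)$.

**Lemma 3.3.** *Every colour belongs to exactly one move.*

*Proof.* Let $g$ be a colour. By (T1), in $\alpha$ each alternative precedes all its neighbours in $g$ or follows them all. So $g$ is bipartite. We claim that
$$\text{if } abcd \text{ is an induced path in } g, \text{ then } ac\sim ad\sim bd. \tag{3.1}$$
Indeed, the colour of $ac$ is independent of $g$ by (T1). Since $ad\notin g$, rule (T2) for $ca,cd$ gives $ad\sim ac$. By symmetry $ad\sim bd$.

Suppose that $abcde$ is an induced path in $g$. By (3.1), the pairs $ac,bd,be,ce$ share a colour $h$, which is independent of $g$. Rule (T2) for $ba,be$ gives $ae\in h$, and then $ace$ is monochromatic. So $g$ has no induced path on five vertices.

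Since $g$ is connected, two vertices $a,a'$ on the same side therefore have a common neighbour. Their neighbourhoods are nested, for otherwise this neighbour and a private neighbour of each would complete an induced path on five vertices.

Suppose that $N(a_1)\subsetneq N(a_2)\subsetneq N(a_3)$. Choose $b_1\in N(a_1)$, $b_2\in N(a_2)\setminus N(a_1)$ and $b_3\in N(a_3)\setminus N(a_2)$. Applying (3.1) to the paths $a_1b_1a_2b_2$, $a_1b_1a_3b_2$, $a_1b_1a_3b_3$ and $a_2b_1a_3b_3$ gives
$$a_1a_2\sim b_1b_2\sim a_1a_3\sim b_1b_3\sim a_2a_3,$$
contrary to (T1). So at most two different neighbourhoods occur on a side. If only one occurs, then $g$ is a swap.

Otherwise there are four blocks such that $g$ consists of all pairs between $P_i$ and $P_{i+1}$, for $i=1,2,3$. Apply (3.1) to the transversals of these blocks, changing one vertex at a time. This shows that all other pairs between different blocks share a colour $h$, independent of $g$.

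It remains to show that $h$ has no further edges. A transversal induces a path in $h$, so $h$ is not a swap. Thus $h$ also has four blocks, and the other pairs between them share a colour. An induced path on four vertices meets all four blocks of $h$, so that colour is $g$. Hence $V(h)=V(g)$. An edge of $h$ inside some $P_i$ would create a monochromatic triangle, so $\{g,h\}$ is a Raynaud move. In both cases the graph $g$ determines the move. ∎

**Lemma 3.4.** *Let $g$ be a colour of a move $E$.*

(a) *Suppose that $z\notin V(E)$, that $a\in V(E)$, and that the colour $f$ of $za$ is independent of $g$. Then $f$ joins $z$ to all of $V(E)$, and is independent of every colour of $E$.*

(b) *The colour of a pair inside a block $P$ is independent of every colour of $E$, and all its edges lie inside $P$.*

(c) *Let $P$ be a block of $E$ or $V(E)$ itself. Let $\sigma,\tau\in D$, with $g$ free in $\tau$. Then the tournament which agrees with $\sigma$ on the pairs inside $P$, and with $\tau$ on all other pairs, belongs to $D$.*

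(d) *Colours inside different blocks of $E$ are independent.*

*Proof.* (a) If $ab\in g$, then (T2) gives $zb\in f$, because $z\notin V(g)$. The first claim follows by connectivity of $g$, and the second by (T1).

(b) Each colour of $E$ joins some alternative to all of $P$, so independence follows from (T1). Suppose that the colour has an edge not contained in $P$. By connectivity it has an edge $az$ with $a\in P$ and $z\notin P$, and necessarily $z\notin V(E)$. By (a) it joins $z$ to all of $P$, which gives a monochromatic triangle.

(c) Every colour other than $g$ with an edge inside $P$ is independent of $g$. By Lemma 2.3(b) we may therefore assume that $g$ is free in $\sigma$ too. By Lemma 2.2 we need only check triples $\{a,b,z\}$ with $a,b\in P$ and $z\notin P$.

If $za\sim zb$, then the law is $z\mathrm N2$, and the tournament obeys it because $\tau$ does. Otherwise $z\notin V(E)$, and by (a) the colour of $za$ is not independent of $g$. Then $\sigma$ and $\tau$ agree on $za$, for otherwise $\sigma,\sigma^g,\tau,\tau^g$ would exhibit independence. The same holds for $zb$, so the tournament agrees with $\sigma$ on the triple.

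(d) Let $f$ lie inside $P$ and $f'$ inside another block. By (b) and Lemma 2.3(b), there is an order $\tau$ in which $g$ is free and $f'$ is inverted or not, as we please. Choose $\sigma$ with $f$ inverted or not, as we please, and apply (c). ∎

### 3.2 A first lower bound

Let $P$ be $X$ or a block of some move, and let $\kappa(P)$ be the number of cliques whose colours lie inside $P$. Thus $\kappa(X)=|D|$. Define the *weight* of a move by
$$w(E)=\begin{cases}\kappa(P_1)\kappa(P_2)&\text{for a swap,}\\ 3\,\kappa(P_1)\kappa(P_2)\kappa(P_3)\kappa(P_4)&\text{for a Raynaud move.}\end{cases}$$
By Lemma 3.4, a non-empty set of colours of $E$, together with a clique inside each block, is a clique. There are $w(E)$ such cliques. Each of them determines $E$, since its colours with the most vertices belong to $E$. Counting the empty clique as well, we get
$$\kappa(P)\ge1+\sum_{V(E)\subseteq P}w(E). \tag{3.2}$$

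**Lemma 3.5.** *If $P$ is $X$ or a block, then $\kappa(P)\ge1+\frac12\binom{|P|}2$, and hence $\kappa(P)\ge|P|$ and $\kappa(P)\ge|P|^2/5$. A swap has $w(E)\ge|E|$, and a Raynaud move has $w(E)\ge|E|-3$.*

*Proof.* The two consequences hold because $1+k(k-1)/4$ exceeds both $k-1$ and $k^2/5$.

We use induction on $|P|$, the case $|P|=1$ being trivial. Let $E$ be a move with $V(E)\subseteq P$, and put $p_i=|P_i|$. By induction $\kappa(P_i)\ge p_i$. For a swap this gives $w(E)\ge p_1p_2=|E|$. For a Raynaud move, put $x_i=p_i-1\ge0$. Then
$$w(E)\ge3\prod_i(1+x_i)\ge3+3\sum_ix_i+\sum_{i<j}x_ix_j=|E|-3 .$$
In both cases $w(E)\ge|E|/2$. By Lemma 3.4(b), the moves with $V(E)\subseteq P$ partition the pairs inside $P$. So (3.2) completes the induction. ∎

**Theorem 3.6.** *A copious MCD $D$ of degree $n$ with $r$ Raynaud moves satisfies*
$$|D|\ \ge\ \binom n2+1-3r\ \ge\ \frac12\binom n2+1 .$$
*If no restriction of $D$ to four alternatives is isomorphic to $R$, then $|D|\ge\binom n2+1$.*

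*Proof.* The inequalities follow from (3.2), Lemma 3.5 and $6r\le\binom n2$. The only permutations of four elements whose inversions form a path on four vertices are $2413$ and $3142$. So the restriction of $D$ to a transversal of the blocks of a Raynaud move is isomorphic to $R$. ∎

## 4 An inequality of Melchior type

To approach the size $n^2/4$, a domain would need nearly all its pairs to lie in Raynaud moves with singleton blocks. For line arrangements, Melchior's inequality [10] implies that, apart from pencils, fourfold points are outnumbered by double points. We now prove an approximate analogue for small copious MCDs. Since there is no plane in which to apply Euler's formula, we count the ways in which adjacent alternatives can be separated.

**Lemma 4.1.** *For every move $F$ there is an order $\beta(F)\in D$ such that $\sigma_g=\beta(F)^g$ for each colour $g$ of $F$. The set $V(F)$ is an interval of $\beta(F)$.*

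*Proof.* Let $\beta_g=(\sigma_g)^g$, which inverts exactly the colours strictly below $g$. We must show that $\beta_g=\beta_h$ for a Raynaud move $\{g,h\}$. Independent colours are incomparable, so inside $V(F)$ the order $\beta_g$ inverts nothing and $\sigma_h$ inverts only $h$. By Lemma 3.4(c), some member of $D$ inverts exactly $h$ and the colours strictly below $g$. So every colour strictly below $h$ is strictly below $g$, and the converse holds by symmetry. The last statement follows from Lemma 3.1. ∎

Call a move *simple* if all its blocks are singletons. Let $t_2$ be the number of simple swaps, $t_4$ the number of simple Raynaud moves, and $t'$ the number of other moves.

Let $E$ be a simple move. The *state* of $E$ in an order is the set of colours of $E$ which the order inverts. It determines the restriction of the order to $V(E)$. A *contact* consists of a simple move $E$, a non-empty state $S$, and a pair $\{a,b\}\subseteq V(E)$ which is adjacent in $\sigma_S$. The contact is *broken* if $a$ and $b$ are non-adjacent in some member of $D$ in which $E$ has state $S$. Since $V(E)$ is an interval of $\sigma_S$, the contacts with given $E$ and $S$ form a path through $V(E)$.

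**Lemma 4.2.** *There are at most $2(t_2+t_4+t')$ broken contacts.*

*Proof.* Given a broken contact $(E,S,\{a,b\})$, choose $\sigma\in D$ with as few inversions as possible such that $E$ has state $S$ and some $z$ lies between $a$ and $b$. Then $z\notin V(E)$. Also $\sigma\ne\sigma_S$, so $K(\sigma)$ contains a colour not belonging to $E$.

Let $f$ be any such colour. By minimality $a$ and $b$ are adjacent in $\sigma^f$, so $f$ contains exactly one of $za,zb$. By Lemma 3.4(a), $f$ is independent of no colour of $E$. Each colour in $S$ is therefore comparable with $f$, and lies below it because $f\in K(\sigma)$. So $K(\sigma)$ contains no colour of $E$.

If $K(\sigma)$ had two members, they would be the colours of $za$ and $zb$. By (T2) one of them would contain $ab$, which belongs to $E$. Hence $K(\sigma)=\{f\}$ and $\sigma^f=\beta(F)$, where $F$ is the move of $f$.

At least one of $a,b$ lies in $V(F)$. If both did, they would lie in one block of $F$, and the colour of $ab$ would be independent of $f$. So $\{a,b\}$ is an adjacent pair of $\beta(F)$ which straddles one of the two ends of the interval $V(F)$. The move $F$ and the choice of end determine $\{a,b\}$, and hence $E$. They also determine $S$, which is the state of $E$ in $\beta(F)$. ∎

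An alternative $a$ of a simple move $E$ is *active* for $E$ if $a\in V(f)$ for some colour $f$ strictly above a colour of $E$. A simple move is *terminal* if at least two of its alternatives are not active for it. Let $\ell$ be the number of terminal moves.

**Proposition 4.3.** *We have $t_4\le t_2+2t'+3\ell$.*

*Proof.* Suppose that $a$ is active for $E$, as witnessed by a colour $f$ with an edge $az$. Then $f$ is not a colour of $E$, and $z\notin V(E)$. The move $E$ has the same non-empty state $S$ in $\sigma_f$ and in $(\sigma_f)^f$.

Let $b\in V(E)\setminus\{a\}$. If $bz\in f$, then by (T1) and Lemma 3.4(a) $f$ is independent of every colour of $E$, although it lies above one of them. So $bz\notin f$, and $z$ lies between $a$ and $b$ in one of the two orders. Thus every contact of $E$ which has state $S$ and contains $a$ is broken.

If $E$ is simple and not terminal, choose $|V(E)|-1$ active alternatives and assign to each a state as above. In a path, any $j$ vertices which are not all of the vertices meet at least $j$ edges. Applying this to each state shows that $E$ has at least $|V(E)|-1$ broken contacts. Lemma 4.2 now gives
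$$t_2+3t_4-3\ell\le2(t_2+t_4+t').\qquad∎$$

**Lemma 4.4.** *If $|D|\le n^2$, then $\ell=O(n^{7/4})$.*

*Proof.* From each terminal move choose two inactive alternatives $a,c$, with $a$ before $c$ in $\alpha$, and draw an arc $a\to c$. This gives $\ell$ different arcs.

Suppose that two alternatives $a,a'$ both have arcs to two alternatives $c,c'$. The four arcs come from four different moves. Let $g$ be the colour of $ac$. If $\sigma_g$ inverted $a'c$, then the colour of $a'c$ would lie strictly below $g$, and $c$ would be active for the move of $a'c$. So $a'c$ is not inverted, and for the same reason neither is $ac'$. Hence $\sigma_g$ ranks the four alternatives as $a'\,c\,a\,c'$. Doing this for each of the four arcs shows that the colours of $aa'$ and $cc'$ are independent.

Let $N$ be the number of such configurations $(\{a,a'\},\{c,c'\})$. By Lemma 2.3(d) there are at most $2|D|$ ordered pairs of independent colours. The Cauchy–Schwarz inequality gives
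$$N\le\sum_{(f,g)\text{ independent}}|f|\,|g|\le\sqrt{2|D|}\,\sum_g|g|^2 .$$
Every move has $|E|\le6\prod_i|P_i|$, so $|E|^2\le36\cdot5^4\,w(E)$ by Lemma 3.5. By (3.2), $\sum_g|g|^2=O(|D|)$. Hence $N=O(n^3)$.

We finish with the counting argument of Kővári, Sós and Turán [8]. Let $d(a,a')$ be the number of common out-neighbours of $a$ and $a'$, allowing $a=a'$. The sum of these $n^2$ numbers is the sum of the squared in-degrees, which is at least $\ell^2/n$. Using $d^2\le4\binom d2+1$ when $a\ne a'$, and $d\le n$ when $a=a'$, we get
$$\frac{\ell^4}{n^4}\le\sum_{a,a'}d(a,a')^2\le8N+n^2+n^3=O(n^3).\qquad∎$$

**Theorem 4.5.** *Every copious MCD of degree $n$ has size at least $\frac27n^2-O(n^{7/4})$.*

*Proof.* We may assume that $|D|\le n^2$. Consider the quantity $7w(E)-4|E|$. It equals $3$ for a simple swap and $-3$ for a simple Raynaud move. By Lemma 3.5 it is at least $3|E|\ge6$ for any other swap, and at least $3w(E)-12\ge6$ for any other Raynaud move. Summing over all moves, and using (3.2) and Proposition 4.3, we obtain
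$$7(|D|-1)-4\binom n2\ \ge\ 3(t_2-t_4+2t')\ \ge\ -9\ell .$$
Lemma 4.4 completes the proof. ∎

## 5 The construction of small copious MCDs

By Theorem 3.6, each Raynaud move can save three orders. The difficulty is that in an MCD, changes made in separate parts of a ranking can be combined, which creates further orders. We prevent this by making consecutive changes share an alternative.

### 5.1 Trees of cells

Let $A$ be either the set of both orders on a two-element set $V$, or a copious MCD on a larger set $V\subseteq X$. A *cell* with *support* $V$ is a set of orders on $X$ of the form $\{U\rho W:\rho\in A\}$, where $U$ and $W$ are fixed words. An alternative $x\in V$ *pins* an order of the cell if no other order of the cell has $x$ in the same position.

**Definition 5.1.** A *tree of cells* is a sequence of cells in which each cell after the first is attached to one earlier cell at a common order, called a *joint*, subject to three conditions.

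1. Every pair of alternatives lies in the support of exactly one cell.
2. The joints involving any one cell are different orders.
3. At every joint, some alternative lies in both supports and pins the joint in both cells.

The next lemma extends the maximality criterion for chains of adjacent transpositions; see Galambos and Reiner [5] and Puppe and Slinko [11]. A related criterion for connected domains is given in [6].

**Lemma 5.2.** *The union $D$ of a tree of cells $C_1,\dots,C_m$ is a copious MCD of size $1+\sum_i(|C_i|-1)$.*

*Proof.* Only the cell $C$ changes pairs inside the support of $C$. So on that support, each order of another cell $C'$ agrees with the joint by which the path from $C$ to $C'$ leaves $C$. In particular a new cell meets the earlier ones only in its joint, which gives the size.

On a triple inside a support, $D$ has the same four orders as that cell. For any other triple, the three pairs belong to three different cells. Build $D$ one cell at a time, starting from a single order. Each of those three cells adds one new order of the triple, differing in a single pair from an earlier one, and the other cells add none. We get four consecutive vertices of the hexagon formed by the six orders of the triple. These are the orders allowed by a law $x\mathrm N1$ or $x\mathrm N3$. Thus $D$ is a copious CD.

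Suppose that $D\cup\{\tau\}$ is a CD. Each cell $C$ is maximal on its support, so there $\tau$ agrees with a unique order $\tau_C\in C$. We say that $C$ *chooses* $\tau_C$.

We claim that a joint $\sigma$ between $C$ and $C'$ is chosen by at least one of them. The supports $V,V'$ are intervals of $\sigma$ with a single common alternative $x$. So we may suppose that $x$ is last in $V$ and first in $V'$. If neither cell chooses $\sigma$, then by condition 3 there are $a\in V$ and $b\in V'$ which $\tau$ ranks as $b\,x\,a$. But every member of $D$ agrees with $\sigma$ on $V$ or on $V'$, so it has $a$ before $x$ or $x$ before $b$. Then $\tau$ gives a fifth order on this triple, which proves the claim.

There are $m$ cells and $m-1$ joints. So some cell $C_0$ either chooses none of its joints, or chooses a joint which the other cell at that joint also chooses. By the claim and condition 2, every neighbour of $C_0$ chooses its joint with $C_0$. Continuing outwards, every other cell chooses the joint leading towards $C_0$. Thus $\tau$ agrees with $\tau_{C_0}$ on every support, and $\tau=\tau_{C_0}\in D$. ∎

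As a first application we recover the computed values of [1] by hand and add the next one.

**Proposition 5.3.** *For $n=4,5,6,7,8$ we have $\mu(n)=4,8,13,16,23$.*

*Proof.* Transversals of different Raynaud moves share at most one alternative. So two Raynaud moves need seven alternatives, and three need nine. The lower bounds now follow from Theorem 3.6.

For $n=4$ use $R$. For $n=7$ replace one alternative of $R$ by a second copy of $R$, as in Fishburn's replacement scheme [9]. This gives a copious CD with 16 orders. It is maximal because its laws keep the inner copy consecutive and $R$ is maximal.

In each of these two domains some alternative is first in exactly one order. Put a new alternative in front of every order and, starting from that particular order, move it to the back by adjacent transpositions. Lemma 5.2 gives size $8$ for $n=5$ and size $23$ for $n=8$. For $n=6$, extend the domain of degree 5 by a further alternative at the back. Move it to the front, starting from the order in which the previous one has just arrived. This gives size $13$. ∎

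### 5.2 A schedule from the orchard problem

The following lemma comes from the dual of the point set $\{(k,k^3)\}$, in which three points are collinear when their parameters sum to zero. The use of cubic curves to produce many collinear triples goes back to Sylvester; see [2]. We also need the crossings to fit into few rounds.

**Lemma 5.4.** *Let $q\ge0$. Starting from the increasing order on $-2q,\dots,2q$, one can perform $4q$ rounds, each reversing a set of disjoint intervals of length two or three, so that:*

- *a pair $k,k'$ is reversed once if $|k+k'|\le2q$, and never otherwise;*
- *exactly $2q^2$ of the reversed intervals have length three.*

*Proof.* Let $L_k$ be the line $y=kx-k^3$, for $|k|\le2q$. Far to the left, the lines appear from top to bottom in increasing order of $k$. The lines $L_k$ and $L_{k'}$ cross at $x=k^2+kk'+k'^2$, and the only other line which can pass through that point is $L_{-k-k'}$. Call the point *used* if $|k+k'|\le2q$. Its *round* is the difference between the largest and the smallest of $k,k',-k-k'$. For a used point this lies between $1$ and $4q$.

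Fix $k$ and put $\delta=|k'+k/2|$. The point has $x=3k^2/4+\delta^2$, it is used exactly when $|k|/2+\delta\le2q$, and its round is $\max(2\delta,\ 3|k|/2+\delta)$. So on each line the used points are the leftmost crossing points, and their rounds increase strictly from left to right. In particular, points of the same round share no line.

Call a set of crossing points *initial* if it meets the crossing points of each line in an initial segment. Reversing the pairs which cross in an initial set gives a linear order, since on any three lines it gives their order along some vertical line. The used points of rounds below $j$ form an initial set, and this remains so when any one used point of round $j$ is added. The two resulting orders differ exactly on the pairs of lines through that point, so these lines form an interval. Hence the rounds can be carried out.

The intervals of length three correspond to the triples $k_1<k_2<k_3$ in $[-2q,2q]$ with sum zero. There are $2q$ with $k_2=0$. There are $\sum_{k=1}^{q-1}(2q-2k)=q(q-1)$ with $k_2>0$, and equally many with $k_2<0$. The total is $2q^2$. ∎

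Put $y_i=q+1-i$ and $z_i=q+i$ for $1\le i\le q$, and write $\bar k$ for $-k$. Comparing each $|k+k'|$ with $2q$ shows that the order after the last round is
$$y_1z_1\ y_2z_2\ \cdots\ y_qz_q\ \ 0\ \ \bar z_q\bar y_q\ \cdots\ \bar z_2\bar y_2\ \bar z_1\bar y_1. \tag{5.1}$$
The pairs not yet reversed are those formed by some $z_i$ and an entry in front of it, and those formed by some $\bar z_i$ and an entry behind it.

### 5.3 The upper bound

**Theorem 5.5.** *For all integers $q\ge0$ and $n\ge8q+3$ there is a copious MCD of degree $n$ and size $\binom n2+1-6q^2$. Consequently $\mu(n)\le\frac{13}{32}n^2+O(n)$.*

*Proof.* We use three kinds of cell in which an alternative $s$ passes an interval and reverses it. On their supports they are
$$\{sa,\ as\},\qquad\{sab,\ asb,\ bsa,\ bas\},\qquad\{sabc,\ acsb,\ bsca,\ cbas\}.$$
The second is the MCD with law $b\mathrm N2$, and the third is a copy of $R$. We enter a cell at the first order listed and leave it at the last. Both orders are pinned by $s$. In the second cell, the order $bsa$ is pinned by $a$. When $s$ moves towards the front we use the mirror images of these cells.

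The alternatives are the integers $-2q,\dots,2q$ and $m=n-4q-1\ge4q+2$ *sweepers* $s_1,\dots,s_m$. We start from
$$s_1s_3s_5\cdots\ (-2q)\cdots(2q)\ \cdots s_6s_4s_2 .$$
For $j=1,\dots,m$ in turn, $s_j$ passes all the integers and all sweepers of larger index. It moves towards the back if $j$ is odd and towards the front if $j$ is even. This alternation is the relay pattern of Slinko, Wu and Wu [15]. Alternatives are passed one at a time, with the following exceptions.

- For $j\le4q$, the sweeper $s_j$ passes each interval of round $j$ of Lemma 5.4 in a single cell. After these sweeps the integers stand in the order (5.1).
- The sweeper $s=s_{4q+1}$ passes each pair $\bar z_i\bar y_i$ in a cell of the second kind. At the order of this cell which contains $\bar y_i\,s\,\bar z_i$ we attach a side branch. In the branch, $\bar z_i$ passes the integers behind it, namely $\bar z_{i-1},\bar y_{i-1},\dots,\bar z_1,\bar y_1$, one at a time.
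- The sweeper $s_{4q+2}$ does the same, in mirror image, for the pairs $y_iz_i$.

A pair involving a sweeper lies in exactly one support, in the sweep of its sweeper of least index. A pair of integers lies in exactly one support by Lemma 5.4 and the remark after (5.1). The joints of each cell are different orders.

A joint within sweep $j$ is pinned on both sides by $s_j$. For $j<m$, sweep $j$ ends with the transposition of $s_j$ and $s_{j+1}$, so its joint with the next sweep is pinned on both sides by $s_{j+1}$. The joints of a side branch, including the one which attaches it, are pinned on both sides by the moving integer. So we have a tree of cells.

For a cell $C$ of the first or second kind, $|C|-1$ equals the number of pairs in its support. For each of the $2q^2$ cells of the third kind it is three less. Lemma 5.2 gives the stated size, and we take $q=\lfloor(n-3)/8\rfloor$ for the bound on $\mu(n)$. ∎

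For $q=0$ the construction is a single-crossing domain from [15], with seven orders on every quadruple. Together with Theorem 3.6, this shows that $\binom n2+1$ is the exact minimum among copious MCDs with no restriction isomorphic to $R$.

## 6 Relation to majority-closed domains

The lower bounds need maximality, and not only closure under majority. Let $n=2^k\ge4$, and take the leaves of a complete binary tree of depth $k$ as alternatives. For each level, decide whether to exchange the two subtrees at all nodes of that level, and then read the leaves from left to right.

The order of a pair depends only on the decision at the level where its two leaves separate, so the resulting set is closed under majority. Each triple involves two levels, and has the four orders allowed by a law $x\mathrm N2$. This is therefore a copious majority-closed CD with only $n$ orders. All but one of its colours are disconnected, which Lemma 3.1 forbids in a copious MCD.

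For maximal domains, Theorems 4.5 and 5.5 leave the constant undetermined.

**Question 6.1.** Does $\mu(n)/n^2$ converge, and if so, to which number in $[\frac27,\frac{13}{32}]$?
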